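# Causal Inference (C-inf): phase transitions of arbitrary treatment patterns, and patterns that beat random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the typical phase transition (PT) of nuclear norm minimization for every pattern of missing entries, when the rank $k$ is proportional to the dimension $n$. The PT depends only on the graph limit of the pattern and is given by a single variational formula in free probability. We then ask which pattern is best. For small $k/n$, uniform sampling needs about $6kn$ observations, as do Gaussian measurements. This benchmark is not optimal. We give a pattern, chosen without looking at the matrix, on which the same unweighted program recovers it exactly from fewer than $5.9kn$ entries. Conversely, every nonadaptive linear measurement scheme needs at least $(1-(1-k/n)^3)n^2\approx 3kn$ measurements.

**Index Terms:** Causal inference; Matrix completion; Phase transitions; Random duality theory; Free probability; Graph limits.

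## 1 Introduction

Causal inference (C-inf) on panel data asks what treated units would have done without the treatment. Standard answers use unconfoundedness [1], synthetic controls [2], or matrix completion [3]. In the last approach the untreated outcomes form a low-rank matrix, the treatment hides some entries, and nuclear norm minimization fills them in. The basic question is how large a rank a given treatment pattern allows.

Capponi and Stojnic answered it for one missing block of size $(1-\eta)n\times(1-\eta)n$. The critical value of $k/n$ is $\frac12-\sqrt{\eta-\eta^2}$ for the worst coupling of Haar singular vectors [4], and twice that for independent ones [5]. They also treated approximately low rank [6]. Their analysis rests on an explicit dual certificate, which uses the rectangular shape of the missing set.

For other patterns the known results do not locate a transition. There are order-optimal bounds for uniform sampling [7, 8, 9] and sufficient conditions for deterministic patterns [10, 11]. Chatterjee [12] used graph limits to decide which patterns permit approximate completion of all matrices of bounded rank. The exact transition is known for Gaussian measurements [13, 14, 15], where about $6kn$ are needed for small $k/n$.

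This paper treats all patterns, with independent Haar singular vectors.

- **Every pattern has a sharp PT** for recovery with vanishing error, and one formula locates it (Theorem 1). For random patterns with positive observation probabilities and $k<n/2$, recovery is exact (Theorem 2).
- **Uniform sampling is not the best pattern.** A structured pattern beats both uniform sampling and Gaussian measurements by a constant factor (Theorem 3).
- **No design reaches the information limit** of about $2kn$ measurements (Theorem 4).

Structured designs were known to help Bayesian message passing [16] and the completion of positive semidefinite matrices [17]. In Theorem 3 the algorithm is plain nuclear norm minimization and the unknown matrix is rotationally invariant.

Several ideas in the proofs come from earlier work. Universality through polynomial iterations follows [18, 19], and graph expansions of entrywise products are familiar from traffic probability [20]. The Gaussian step is random duality theory (RDT) [21], in the form given in [22]. The appendix uses fresh samples as in [23] and the splitting into compressible and incompressible vectors from [24].

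## 2 Mathematics of causal inference

### 2.1 Low-rank recovery in the typical model

Rows are units and columns are times. The untreated outcomes are $X_{sol}=U\Sigma V^T\in\mathbb R^{n\times n}$. Here $U,V$ are independent Haar $n\times k$ frames, $k/n\to\beta\in(0,1)$, and $\Sigma$ is a deterministic diagonal matrix with entries in a fixed interval $[1,\kappa_0]$. A mask $M\in\{0,1\}^{n\times n}$, independent of $(U,V)$, marks the $m$ observed entries, and $m/n^2\to\alpha$. With $\ell_1^*$ the nuclear norm, we study

$$\min_X\ \ell_1^*(X)\quad\text{subject to}\quad M\circ X=M\circ X_{sol}.\tag{1}$$

The *capped* program adds the constraint $\|X\|\le\kappa$, for any fixed $\kappa>\kappa_0$. We write $\|\cdot\|$ for the operator norm, and

$$\langle A,B\rangle=\operatorname{tr}A^TB,\qquad |A|=n^{-1/2}\|A\|_F,\qquad \mathbf{RMSE}=|\hat X-X_{sol}|,$$

where $\hat X$ is any solution. Distances are measured in $|\cdot|$ unless stated otherwise.

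### 2.2 Treatment patterns and their limits

Let $F$ be a finite bipartite graph. Map its left vertices to rows and its right vertices to columns, uniformly at random. Let $\hom(F,M)$ be the expected product of the entries of $M$ over the edges. Define $\hom(F,W)$ in the same way for a measurable $W:[0,1]^2\to[0,1]$.

Masks *converge to the pattern* $W$ if $\hom(F,M)\to\hom(F,W)$ for every simple $F$. Every sequence of masks has a convergent subsequence, and every $W$ is a limit [25]. This covers block, staggered and intermittent treatments, as well as nonuniform random sampling.

A *step pattern* is a matrix $w\in[0,1]^{q\times q}$. It divides units and times into $q$ groups each, as equal as possible, and so divides the matrix into $q^2$ *cells*. We write $A_c$ for the part of $A$ in cell $c$. The *$w$-random mask* observes each entry of cell $c$ independently with probability $w_c$. It converges to $w$ almost surely.

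### 2.3 Standard facts

"Whp" means with probability tending to one. The letters $K,c$ denote positive constants independent of $n$.

**(F1)** An $L$-Lipschitz function on $SO(d)$ or $SO(d)^2$, in the Frobenius metric, deviates from its mean by $s$ with probability at most $2e^{-cds^2/L^2}$ [26].

**(F2)** For $d\ge d'$, the singular values of a standard Gaussian $d\times d'$ matrix lie in $\sqrt d\pm(\sqrt{d'}+s)$, except with probability $2e^{-s^2/2}$.

**(F3)** Let $\mathcal C,\mathcal K$ be closed convex subsets of a Hilbert space, with projections $\Pi_{\mathcal C},\Pi_{\mathcal K}$. Suppose $\mathcal C$ lies within distance one of $C_0\in\mathcal C$. The iterates $C_{j+1}=\Pi_{\mathcal C}\Pi_{\mathcal K}C_j$ satisfy $\operatorname{dist}(C_j,\mathcal K)^2\le\operatorname{dist}(\mathcal C,\mathcal K)^2+1/j$. This is the rate of projected gradient descent [27].

## 3 Causal inference: when the relaxation succeeds

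In this section $M\circ$ may be replaced by any orthogonal projection $\mathsf P$ on $\mathbb R^{n\times n}$. Put $\mathsf Q=I-\mathsf P$, $E=UV^T$ and $T=\{AV^T+UB^T\}$. The subdifferential of $\ell_1^*$ at $X_{sol}$, and the projection onto it, are

$$\mathcal C=\{E+\Lambda:\Lambda\in T^\perp,\ \|\Lambda\|\le1\},\qquad \Pi_{\mathcal C}A=E+\operatorname{clip}_1(P_{T^\perp}A).$$

Here $\operatorname{clip}_s$ lowers to $s$ every singular value above $s$. We measure the lack of a dual certificate by

$$\Delta_n=\min_{C\in\mathcal C}|\mathsf QC|^2.\tag{2}$$

Elements of $\mathcal C$ have operator norm one, so $\sqrt{\Delta_n}$ is $\sqrt{2/n}$-Lipschitz under rotations of $U,V$. For deterministic $\mathsf P$, (F1) gives $\Delta_n-\mathbb E\Delta_n\to0$ in probability.

**Lemma 1.** *Every solution of (1) has $\mathbf{RMSE}\ge\Delta_n/4$.*

*Proof.* Write $P_TH=AV^T+UB^T$ with $\|A\|_F^2+\|B\|_F^2=\|P_TH\|_F^2$. Then

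$$X_{sol}+P_TH=(U\Sigma^{1/2}+A\Sigma^{-1/2})(V\Sigma^{1/2}+B\Sigma^{-1/2})^T-A\Sigma^{-1}B^T.$$

Apply $\ell_1^*(LR^T)\le\frac12(\|L\|_F^2+\|R\|_F^2)$ to both products and add $\ell_1^*(P_{T^\perp}H)$. This gives

$$\ell_1^*(X_{sol}+H)\le\ell_1^*(X_{sol})+\max_{C\in\mathcal C}\langle C,H\rangle+\|H\|_F^2.\tag{3}$$

Let $C_*$ attain (2) and put $H_*=\mathsf QC_*$. Optimality gives $\langle C,H_*\rangle\ge n\Delta_n$ on $\mathcal C$. So the feasible point $X_{sol}-H_*/2$ lowers $\ell_1^*$ by at least $n\Delta_n/4$. Finally, $\ell_1^*(H)\le n|H|$. ∎

For the converse direction we compare two ranks. Let $k<\tilde k<n$, and extend $U,V$ to independent Haar frames $\tilde U,\tilde V$ with $\tilde k$ columns. Tildes mark the objects at rank $\tilde k$. Put $\theta=(n-\tilde k)/(n-k)<1$. Let $\mathcal N_\nu\subset T$ be spanned by the eigenvectors of $P_T\mathsf PP_T|_T$ with eigenvalue at most $\nu$.

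**Lemma 2.** *(a) For any random $\tilde C\in\tilde{\mathcal C}$, we have $\mathbb E[\tilde C\mid U,V]=E+\Lambda$ with $\Lambda\in T^\perp$ and $\|\Lambda\|\le\theta$. In particular $\mathbb E\Delta_n\le\mathbb E\tilde\Delta_n$.*

*(b) $\mathbb E\dim\mathcal N_\nu\le2n^2(\nu+\mathbb E\tilde\Delta_n)/(1-\theta)$.*

*Proof.* (a) Write $\tilde C=\tilde E+\tilde\Lambda$. The conditional mean of $\tilde E$ is $E$, and $\tilde\Lambda\in T^\perp$. For unit vectors $x,y$,

$$x^T\tilde\Lambda y\le\|(I-\tilde U\tilde U^T)x\|\,\|(I-\tilde V\tilde V^T)y\|.$$

Each factor has conditional mean square at most $\theta$. The last claim is Jensen's inequality.

(b) Replace $\tilde U$ by $\tilde UO$, with $O$ an independent Haar orthogonal matrix. Let $\tilde C=\tilde E+\tilde\Lambda$ attain (2). Since $\tilde\Lambda\perp T$ and $\|P_{\mathcal N_\nu}\mathsf P\|\le\sqrt\nu$,

$$|P_{\mathcal N_\nu}\tilde E|=|P_{\mathcal N_\nu}(\mathsf P+\mathsf Q)\tilde C|\le\sqrt\nu+\tilde\Delta_n^{1/2}.$$

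Given $U,V$, every $H\in T$ has $\mathbb E\langle H,\tilde E\rangle^2=\mathbb E\|\tilde U^TH\tilde V\|_F^2/\tilde k\ge(1-\theta)\|H\|_F^2/n$. Sum this over an orthonormal basis of $\mathcal N_\nu$. ∎

**Lemma 3.** *If $\mathbb E\tilde\Delta_n\to0$ at some ratio $\tilde\beta>\beta$, then the capped program at ratio $\beta$ has $\mathbf{RMSE}\to0$ in probability.*

*Proof.* Lemma 2(a) gives $C=E+\Lambda$ with $\|\Lambda\|\le\theta$ and $|\mathsf QC|=o_P(1)$. The error $H=\hat X-X_{sol}$ has $\mathsf PH=0$ and $|H|\le2\kappa$, so $\langle C,H\rangle=o_P(n)$. Write $\hat X=AB^T$, giving each factor the square roots of the singular values. Let $A^\perp,B^\perp$ be the parts orthogonal to $U,V$. Since $\ell_1^*(\hat X)\le\langle C,X_{sol}\rangle$,

$$o_P(n)\ge\ell_1^*(\hat X)-\langle C,\hat X\rangle\ge\tfrac12\|U^TA-V^TB\|_F^2+\tfrac{1-\theta}2\big(\|A^\perp\|_F^2+\|B^\perp\|_F^2\big).$$

Hence $|H-USV^T|=o_P(1)$, where $S=U^TAA^TU-\Sigma$ is symmetric and $\|S\|\le\kappa$.

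Now replace $U$ by $UO$, with $O$ Haar on $SO(k)$. This changes neither the law of the problem nor $\mathcal N_\nu$. Fix $\epsilon,\nu>0$ and let

$$\mathcal B=\{Z\in\mathbb R^{k\times k}:\ \|Z\|\le\kappa,\ |Z|\ge\epsilon,\ \operatorname{dist}(UZV^T,\mathcal N_\nu)\le\epsilon/20\}.$$

We have $|\mathsf P(UOSV^T)|=o_P(1)$. So, whp, $|H|>2\epsilon$ forces $OS\in\mathcal B$. Then $O^TZ$ is symmetric for some $Z\in\mathcal B$.

The set $\mathcal B$ does not depend on $O$. It contains an $\epsilon/5$-net of size at most $(1+20\kappa/\epsilon)^{\dim\mathcal N_\nu}$. For fixed $Z\in\mathcal B$, the function $|O^TZ-Z^TO|$ is $2\kappa/\sqrt n$-Lipschitz in $O$ and has mean square $2(1-1/k)|Z|^2$. By (F1) it is below $\epsilon/2$ with probability at most $2e^{-cn^2}$, where $c$ does not depend on $\nu$.

By Lemma 2(b), $\dim\mathcal N_\nu\le\sqrt\nu\,n^2$ except with probability $K\sqrt\nu+o(1)$. Take a union bound over the net, and then let $\nu\to0$. ∎

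## 4 Typical analysis of an arbitrary pattern

It remains to compute $\lim\mathbb E\Delta_n$. We show that it depends only on the pattern, replace entries by Gaussian measurements within each cell, and then apply RDT.

### 4.1 Only the limit pattern matters

Write $U=\Gamma_1(\Gamma_1^T\Gamma_1)^{-1/2}$ and $V=\Gamma_2(\Gamma_2^T\Gamma_2)^{-1/2}$, where $\Gamma_1,\Gamma_2$ have independent $N(0,1/n)$ entries. Indices have three types: units (rows of $\Gamma_1$), times (rows of $\Gamma_2$), and factors (columns of both).

A *word* is a product of the letters $\Gamma_1,\Gamma_1^T,\Gamma_2,\Gamma_2^T$ with matching types. Some of its unit×time or time×unit subproducts may be enclosed in properly nested brackets. Given an operator $\mathsf B$ on matrices, a bracket means $\mathsf B(\cdot)$ in the first case and $(\mathsf B(\cdot^T))^T$ in the second. A word is *closed* if it has type unit×unit. A *term* is a linear combination of words of one type, with coefficients independent of $n$.

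Take $\mathsf B=M\circ$ and a closed word $t$ with $2l$ letters. In Wick's formula for $\mathbb E\operatorname{tr}t$, a pairing $\pi$ of the letters groups the summation indices into classes, called *faces*. Let $f_1,f_2,f_3$ count the unit, time and factor faces. Then $f_1+f_2+f_3\le l+1$, with equality exactly when $\pi$ is noncrossing. Each bracket joins a unit face to a time face, so the brackets form a bipartite multigraph $F_\pi$. Thus

$$\mathbb E\,n^{-1}\operatorname{tr}t=\sum_\pi n^{f_1+f_2+f_3-l-1}(k/n)^{f_3}\hom(F_\pi,M).\tag{4}$$

Since $M$ has entries $0$ and $1$, multiple edges can be merged. If the masks converge to $W$, the limit of (4) therefore exists and depends only on $(W,\beta)$.

All Wick contributions are nonnegative, and they increase when the brackets are erased. We call this *domination*. Applied to $\mathbb E\operatorname{tr}(tt^T)^j$ with $j=\lceil\log n\rceil$, together with (F2), it gives

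$$\|t\|\le K_t\ \text{ whp, for every term $t$ and every sequence of masks.}\tag{5}$$

**Lemma 4.** *Consider two models, each a sequence of operators $\mathsf B$ and orthogonal projections $\mathsf P$ independent of $\Gamma_1,\Gamma_2$. Assume:*

1. *For each closed word, $\mathbb E\,n^{-1}\operatorname{tr}t$ has the same limit in both models. This limit is at most exponential in the number of letters and brackets.*
2. *For each $\epsilon>0$, one polynomial $p$ gives $\limsup\mathbb E\|\mathsf P-p(\mathsf B)\|^4\le\epsilon$ in both models.*

*Then $\mathbb E\Delta_n$ converges to the same limit in both models.*

*Proof.* Call a matrix $A$, defined in both models, *approximable* if for each $\epsilon$ one term $t$ gives $\limsup\mathbb E|A-t|^2\le\epsilon$ in both.

By (F2), the matrices $E$, $UU^T$ and $VV^T$ can be approximated in operator norm by polynomials in the letters. Every term has $\mathbb E|t|^4=O(1)$. By Cauchy–Schwarz and assumption 2, the contractions $P_{T^\perp}$ and $\mathsf P$ therefore preserve approximability.

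So does $\operatorname{clip}_1$. It is 1-Lipschitz, so it suffices to treat a term $t$. By assumption 1, the mean singular value distribution of $t$ converges, with all moments, to one compactly supported law in both models. Approximate $\min(s,1)$ uniformly on its support by an odd polynomial. Applying that polynomial to the singular values of $t$ gives a term.

Hence all iterates $C_0=E$, $C_{j+1}=\Pi_{\mathcal C}\mathsf PC_j$ are approximable, and $\mathbb E|\mathsf QC_j|^2$ has a common limit. By (F3), $0\le|\mathsf QC_j|^2-\Delta_n\le1/j$. ∎

Taking $\mathsf B=\mathsf P=M\circ$, we may define

$$\xi(W,\beta)=\lim\mathbb E\Delta_n\quad\text{for any masks converging to }W.\tag{6}$$

By Lemma 2(a), $\xi$ is nondecreasing in $\beta$. It is also continuous in $W$. Indeed, if $W_j\to W$, choose for each $j$ a large mask close to $W_j$ whose $\mathbb E\Delta_n$ is close to $\xi(W_j,\beta)$. These masks converge to $W$.

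### 4.2 From entries to Gaussian measurements

Fix a step pattern with all $w_c\in(0,1)$, and let $n=qb$. For each cell $c$, take $\lfloor w_cb^2\rfloor$ independent matrices $a^\mu$ with standard Gaussian entries on $c$ and zeros elsewhere. Put

$$\mathsf A=b^{-2}\sum_\mu a^\mu\langle a^\mu,\cdot\rangle.$$

Let $\mathrm{MP}(w)$ be the free Poisson law with rate $w$. It has mass $1-w$ at zero, and the rest lies in $[(1-\sqrt w)^2,4]$. Let $J$ be a matrix with independent entries, of law $\mathrm{MP}(w_c)$ on cell $c$. Its support is a $w$-random mask.

**Lemma 5.** *If $\mathsf P$ projects onto the range of $\mathsf A$, then $\mathbb E\Delta_n\to\xi(w,\beta)$.*

*Proof.* We apply Lemma 4 to $\mathsf B=\mathsf A$ and $\mathsf B=J\circ$, each with its range projection. Assumption 2 holds because, by (F2), the nonzero spectra are bounded and stay away from zero.

For $J\circ$, formula (4) holds with $J$ in place of $M$, conditionally on $J$. Different faces receive different indices, apart from a fraction $O(1/n)$ of the assignments. Hence

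$$\mathbb E\hom(F_\pi,J)\to\operatorname{Av}\prod_{\text{parallel classes}}m_d(w_c).\tag{7}$$

The average is over assignments of groups to faces. A parallel class has $d$ edges and lies in cell $c$, and $m_d(w)\le4^d$ is the $d$th moment of $\mathrm{MP}(w)$. We show that for $\mathsf A$ the factor replacing $\hom(F_\pi,M)$ in (4) is bounded for every $\pi$, and has the limit (7) for noncrossing $\pi$.

*Counting indices.* Suppose there are $s$ brackets. Each contributes $b^{-2}\sum_\mu a^\mu_{ij}a^\mu_{i'j'}$, with outer indices $(i,j)$ and inner indices $(i',j')$. Represent these two Gaussian factors by two adjacent copies of its edge. A face met by $d\ge1$ brackets now carries $d$ indices in a cycle. They all belong to one group, since $\mathsf A$ preserves cells. Fix these groups.

Wick's formula for the $a^\mu$ sums over pairings $\pi'$ of the $2s$ copies. Suppose $\pi'$ leaves $z$ free indices $\mu$, $r_1$ free unit indices and $r_2$ free time indices. After division by $b^{f_1+f_2}$, its contribution is asymptotically

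$$b^{\,z+r_1-s-f_1}\cdot b^{\,z+r_2-s-f_2}\cdot\prod_{\text{free }\mu}w_{c(\mu)}.$$

Form the graph whose vertices are the free $\mu$'s and the free unit indices, and whose edges are the $s$ pairs of $\pi'$. It is covered by $f_1$ closed walks, one for each unit face. So $z+r_1\le s+f_1$, with equality exactly when the walks trace disjoint trees. That happens exactly when $\pi'$ pairs only copies at the same unit face and is noncrossing around each such face. The same holds for time faces. Thus every contribution is bounded, and the surviving $\pi'$ are those that pair only parallel copies and are noncrossing around every face.

*Planarity.* Let $\pi$ be noncrossing. Write the word along the equator of a sphere. Draw $\pi$ in the northern hemisphere and the doubled brackets in the southern one. The faces are the northern regions. Placing a vertex in each embeds the doubled graph $F_\pi$ in the sphere, with the cyclic orders just used.

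Two parallel edges form a Jordan curve. Consequently a parallel class has mirror-image cyclic orders at its two ends, and two different classes cannot interlace at a common vertex. A surviving $\pi'$ is therefore an independent choice of one noncrossing pairing in each class. For a class with $d$ brackets, the sum of $w^z$ over these pairings is the usual Wishart expansion of $m_d(w)$. This gives (7). ∎

### 4.3 The random dual and its free limit

For a nonzero vector $g$ in a real Hilbert space, define the circular cone

$$\mathcal K(g,w)=\{y:\ \text{the angle between $y$ and $g$ is at most }\arcsin\sqrt w\}\cup\{0\}.$$

It is the closure of the union of the balls with centre $sg$ and radius $s\sqrt w\,|g|$, over $s\ge0$. Let $G$ have independent $N(0,1/n)$ entries, independently of $U,V$. The *random dual* is

$$\Delta_n^{rd}=\min_{C\in\mathcal C}\sum_c\operatorname{dist}\big(C_c,\mathcal K(G_c,w_c)\big)^2.\tag{8}$$

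Its limit lives in the tracial von Neumann algebra generated by three free families:

- projections $d_1,\dots,d_q$ of trace $1/q$ that sum to one;
- a standard circular element $g$;
- $e=upv^*$, where $u,v$ are Haar unitaries, $p$ is a projection of trace $\beta$, and $u,v,p$ are free.

Use the inner product $\operatorname{Re}\tau(x^*y)$, where $\tau$ is the trace. For $c=(i,j)$ put $x_c=d_ixd_j$, and let

$$\mathcal C_\infty=\{e+(1-ee^*)y(1-e^*e):\ \|y\|\le1\}.$$

**Lemma 6.** *For every step pattern $w$, $\Delta_n^{rd}\to\xi(w,\beta)$ in probability, and*

$$\boxed{\ \xi(w,\beta)=\inf_{x\in\mathcal C_\infty}\ \sum_c\operatorname{dist}\big(x_c,\mathcal K(g_c,w_c)\big)^2.\ }\tag{9}$$

*Proof.* We first show that (8) converges to the right side of (9). The group projections, $G$ and $E$ converge in $*$-distribution to $d_i,g,e$ [28], and they have bounded norms whp. Run (F3) in both settings, with $\mathcal K$ the product of the cones.

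By induction, each iterate is approximated arbitrarily well by one real $*$-polynomial, both in the algebra and whp for matrices. Clipping is handled as in Lemma 4. The projection of $x_c$ onto its cone is a combination of $x_c$ and $g_c$ determined by their Gram matrix, which converges. The uniform rate in (F3) now gives the convergence.

Next suppose all $w_c\in(0,1)$. On cell $c$, the range of $\mathsf A$ has the law of the kernel of a standard Gaussian matrix $B_c$ with $b^2$ columns and $\lceil(1-w_c)b^2\rceil$ rows. By (F2), its singular values are whp at least a constant times $b$. So, for a large constant $\lambda$, the quantity $\Delta_n$ of Lemma 5 whp equals

$$\min_{C\in\mathcal C,\ |Y|\le1}\ \max_{\|u_c\|\le\lambda}\ |C-Y|^2+\frac1{b\sqrt n}\sum_cu_c^TB_c\operatorname{vec}Y_c.$$

The Gaussian min-max theorem of [22] applies to convex-concave problems of this form on compact convex sets. It replaces each $u_c^TB_cy$ by $\|y\|h_c^Tu_c+\|u_c\|\gamma_c^Ty$, with independent standard Gaussian vectors $h_c,\gamma_c$. The original value leaves any interval with at most $2^{q^2}$ times the probability that the new value does.

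Maximize over $u_c$ and identify $-\gamma_c$ with $\sqrt n\,G_c$. Up to $o_P(1)$, the new value is

$$\min_{C\in\mathcal C,\ |Y|\le1}\ |C-Y|^2+\lambda\sum_c|Y_c|\Big(\sqrt{1-w_c}-\cos\angle(Y_c,G_c)\Big)_+.$$

Each summand vanishes on $\mathcal K(G_c,w_c)$ and is at least a constant times the distance to that cone. For large $\lambda$ this value is therefore $\Delta_n^{rd}$. Lemma 5 now gives (9). Both sides of (9) are continuous in $w$, so it also holds when some $w_c$ equal $0$ or $1$. ∎

In words, $\xi$ vanishes when some subgradient has, in every cell $c$ where it is nonzero, correlation at least $\sqrt{1-w_c}$ with independent noise.

### 4.4 The phase transition

**Theorem 1 (phase transition for every pattern).** *Let the masks converge to $W$, and let $w^{(q)}$ be the averages of $W$ over the $q\times q$ grid. Then $\xi(W,\beta)=\lim_q\xi(w^{(q)},\beta)$, with $\xi(w^{(q)},\beta)$ given by (9). Put*

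$$\beta^*(W)=\sup\{\beta:\ \xi(W,\beta)=0\},\qquad\sup\emptyset=0.$$

*(a) If $\beta<\beta^*(W)$, the capped program has $\mathbf{RMSE}\to0$ in probability.*

*(b) If $\beta>\beta^*(W)$, program (1) has $\mathbf{RMSE}\ge\xi(W,\beta)/4-o_P(1)$. The $\mathbf{RMSE}$ of the capped program is also bounded away from zero in probability.*

*Proof.* We have $w^{(q)}\to W$ in $L^1$, so the formula follows from the continuity of $\xi$. Part (a) is Lemma 3. The first claim of (b) is Lemma 1.

For the second claim, take $H_*$ from Lemma 1 and the iterates $C_j$ from Lemma 4. Optimality of $C_*$ gives $|\mathsf QC_j-H_*|^2\le|\mathsf QC_j|^2-\Delta_n\le1/j$. So, for any $\epsilon>0$, some term $H=\mathsf Qt$ satisfies $|H-H_*|\le\xi/2$ with probability at least $1-\epsilon-o(1)$. By (5), $X_{sol}-sH$ obeys the cap whp for a small constant $s>0$. By (3), it lowers $\ell_1^*$ by a constant times $n$. ∎

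No statement about all masks can give exact recovery, since hiding one whole row does not change $W$. Exact recovery does hold for random masks with positive observation probabilities, and it needs no cap.

**Theorem 2 (exact recovery).** *Let $M$ be $w$-random. Suppose $\beta<\min\{1/2,\beta^*(w')\}$ for some step pattern with $w'_c<w_c$ in every cell. Then whp $X_{sol}$ is the unique solution of (1).*

*Proof.* See Appendix A. ∎

Let $\zeta$ be a semicircular variable on $[-2,2]$. The PT for Gaussian measurements [14, 15] is $\alpha=\mathcal M(\beta)$, where

$$\mathcal M(\beta)=\min_{t\ge0}\mathcal M_t(\beta),\qquad \mathcal M_t(\beta)=\beta(2-\beta)+\beta t^2+(1-\beta)^2\,\mathbb E\Big(|\zeta|-\frac t{\sqrt{1-\beta}}\Big)_+^2.$$

As $\beta\to0$, $\mathcal M(\beta)=(6-o(1))\beta$.

**Corollary 1.** *For the constant pattern $\alpha\in(0,1)$, $\xi(\alpha,\beta)=0$ if and only if $\alpha\ge\mathcal M(\beta)$. Thus uniform sampling, and every quasirandom mask, has the Gaussian PT.*

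*Proof.* Take $q=1$ in (9). The formula for $\Pi_{\mathcal C}$ gives $\operatorname{dist}(sg,\mathcal C_\infty)^2=s^2\mathcal M_{1/s}(\beta)$. Hence $\sqrt\xi=\inf_{s>0}s\big(\mathcal M_{1/s}(\beta)^{1/2}-\sqrt\alpha\big)_+$. This expression tends to $\sqrt\beta$ as $s\to0$ and to infinity as $s\to\infty$. ∎

## 5 Which pattern is best?

### 5.1 A pattern that beats random sampling

A diagonal block of $X_{sol}$ still has rank $k$. Its relative rank is larger, and there the cost $\mathcal M(\beta)/\beta$ is below six. This suggests sampling mostly inside diagonal blocks and joining them by a thin layer of other entries. We show that joining the blocks can cost less than they save.

**Theorem 3 (uniform sampling is not optimal).** *The following holds for all sufficiently small $\beta>0$. Let $q$ be the largest integer with $q\beta<10^{-3}$. Observe entries independently, with probability $0.005406$ in the $q$ diagonal cells and $0.492\beta$ elsewhere. Then whp $m<5.9kn$ and $X_{sol}$ is the unique solution of (1). With $5.99kn$ uniformly sampled entries, or as many Gaussian measurements, nuclear norm minimization fails whp.*

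*Proof.* The last sentence follows from Corollary 1, Theorem 1(b) and [15].

For the rest we construct a feasible point of (8), at the slightly larger ratio $\beta_q=\rho/q$, where $\rho=10^{-3}$. Thus $n=qb$ and $k/b\to\rho$. Limits are taken as $n\to\infty$, and $o_q(1)$ vanishes as $q\to\infty$ afterwards. Fix

$$\sigma^2=\tfrac1{24},\quad v=\tfrac{\sigma^2}{1+\sigma^2}=\tfrac1{25},\quad s=1.826,\quad L=1.942,\quad\varphi=0.4,\quad\psi=0.34.$$

**1) The construction.** For each group $x$, take a $b\times b$ matrix $Z_x$ and $b\times k$ matrices $g_x,g'_x$, all with $N(0,1/b)$ entries. Stack the latter into $n\times k$ matrices $g,g'$. Let $Z'$ be $n\times n$ with $N(0,1/n)$ entries. All these entries are independent. The matrix

$$Z=P_{T^\perp}Z'+q^{-1/2}\big(gV^T+Ug'^T(I-VV^T)\big)$$

has independent $N(0,1/n)$ entries and is independent of $U,V$. So $\mathcal G=\bigoplus_xZ_x+\sigma Z$ is, on each cell, a positive multiple of a matrix $G$ as in (8).

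Write the row blocks of $U,V$ in polar form, $U_x=q^{-1/2}\hat U_xa_x$ and $V_x=q^{-1/2}\hat V_xa'_x$. Put $P_x=I-\hat U_x\hat U_x^T$ and $P'_x=I-\hat V_x\hat V_x^T$. Define $Y=\bigoplus_xY_x$ by

$$\begin{aligned}Y_x={}&s\,\hat U_x\hat V_x^T+v\,P_x\big(Z_x\hat V_x-g_x/\sigma\big)\hat V_x^T+v\,\hat U_x\big(\hat U_x^TZ_x-g_x'^T/\sigma\big)P'_x\\&+\operatorname{clip}_{2\sqrt{1-\rho}\cos\varphi}\big(P_xZ_xP'_x\big).\end{aligned}$$

Our candidate is $C=E+L^{-1}P_{T^\perp}(Y+\sigma Z)$. It satisfies

$$LC-\mathcal G=\bigoplus_x(Y_x-Z_x)+H,\qquad H=LE-P_T(Y+\sigma Z).\tag{10}$$

**2) Whp $C\in\mathcal C$.** It suffices to show that $\|Y+\sigma Z'\|\le L$. Condition on $U,V$ and the matrices $P_xZ_xP'_x$, and rotate within each block. The matrix becomes a diagonal matrix plus independent centred Gaussian entries.

In each block, the first $k$ diagonal entries equal $s$. The other $b-k$ have limiting law $\sqrt{1-\rho}\,\min(|\zeta|,2\cos\varphi)$. Every Gaussian entry has variance $\sigma^2/n$, increased by $v/b$ when it links the two parts of one block.

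Let $A_0+A_1$ be the symmetric dilation of this matrix, with mean $A_0$. When the entries are independent with variances $O(1/n)$, the spectral bound of [29] and Lehner's formula [30] give, for every deterministic $D\succ0$,

$$\lambda_{\max}(A_0+A_1)\le\lambda_{\max}\big(D^{-1}+A_0+\mathbb EA_1DA_1\big)+o_P(1).$$

Choose $D^{-1}+A_0$ diagonal. Give it the value $\omega_1=1.836$ on the first part of each block, and $\omega_2=2\sqrt{1-\rho}\cos\psi<1.8846$ on the second. Then $D\succ0$. Its diagonal entries are $\omega/(\omega^2-d^2)$, where $d$ is the corresponding diagonal entry above. Their sums over the two parts, divided by $b$, tend to

$$h_1=\frac{\rho\,\omega_1}{\omega_1^2-s^2}<0.0502,\qquad h_2=\sqrt{1-\rho}\ \mathbb E\frac{2\cos\psi}{4\cos^2\psi-\min(|\zeta|,2\cos\varphi)^2}.$$

Substitute $|\zeta|=2\cos u$, where $u$ has density $\frac4\pi\sin^2u$ on $[0,\pi/2]$. The last expectation equals

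$$\frac{(2\varphi-\sin2\varphi)\cos\psi}{2\pi(\cos^2\psi-\cos^2\varphi)}+\Big(1-\frac{2\varphi}\pi\Big)\cos\psi+\frac{\sin\psi}\pi\log\frac{\sin(\varphi+\psi)}{\sin(\varphi-\psi)}.$$

So $h_2<0.3067+0.7027+0.2569=1.2663$. The off-diagonal part of $\mathbb EA_1DA_1$ has norm $O(1/n)$. Up to $o_P(1)$, we conclude that

$$\|Y+\sigma Z'\|\le\max(\omega_1+vh_2,\ \omega_2+vh_1)+\sigma^2(h_1+h_2)<1.8867+0.0549<L.$$

**3) The cost inside the blocks.** The four parts of $Y_x-Z_x$ are orthogonal, and $(1-v)^2+v^2/\sigma^2=1-v$. Hence

$$\frac{\|Y_x-Z_x\|_F^2}k\to s^2+\rho+2(1-\rho)(1-v)+\frac{(1-\rho)^2}\rho\,\mathbb E(|\zeta|-2\cos\varphi)_+^2.$$

The density of $|\zeta|$ at $z$ is at most $\frac2\pi\sqrt{2-z}$. So the expectation is at most $\frac{32}{105\pi}(2-2\cos\varphi)^{7/2}<1.52\cdot10^{-4}$. The limit is therefore below

$$3.3343+0.001+1.9181+0.152=5.4054.\tag{11}$$

**4) The cost of joining the blocks.** Let $\bar a=\lim k^{-1}\operatorname{tr}a_x$. The limiting spectral law of $a_x^2$ has mean one. As $q\to\infty$, it tends to the Marchenko–Pastur law with variance $\rho$ and lower edge $(1-\sqrt\rho)^2$. For large $q$, this gives

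$$1-\bar a=\lim\frac{\operatorname{tr}(a_x-I)^2}{2k}\le\frac\rho{2(2-\sqrt\rho)^2}+o_q(1)<1.3\cdot10^{-4}.$$

On group $x$, the matrix $\sqrt q\,(Y+\sigma Z)V$ equals

$$s\hat U_xa'_x+vP_x(Z_x\hat V_x-g_x/\sigma)a'_x+\sigma g_x.$$

The matrices $a_x,a'_x$ are independent and orthogonally invariant, and $v^2(1+\sigma^{-2})=v$. It follows that

$$k^{-1}\operatorname{tr}U^T(Y+\sigma Z)V\to\gamma=s\bar a^2,$$

$$k^{-1}\|(Y+\sigma Z)V\|_F^2\to N=s^2+\sigma^2-(1-\rho)v(2\bar a-1).$$

The corresponding limit for $(Y+\sigma Z)^TU$ is $N+o_q(1)$, because $\|Z^TU-q^{-1/2}g'\|_F^2=O(\beta_qk)$ whp. Now use

$$\|H\|_F^2=\|HV\|_F^2+\|H^TU\|_F^2-\|U^THV\|_F^2,\qquad\|U^THV\|_F^2\ge(\operatorname{tr}U^THV)^2/k.$$

For large $q$ we obtain

$$\lim\frac{\|H\|_F^2}{\sigma^2k}\le\frac{(L-\gamma)^2+2(N-\gamma^2)}{\sigma^2}+o_q(1)<24(0.01357+0.00347)+0.0825<0.4915.\tag{12}$$

**5) The cone conditions.** By asymptotic freeness, each $|H_c|$ converges in probability. By symmetry, the limit is the same on all diagonal cells, and the same on all other cells. So (10)–(12) give

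$$\lim\frac{|LC_c-\mathcal G_c|^2}{|\mathcal G_c|^2}\le\begin{cases}5.4054\,\rho+o_q(1)&\text{on diagonal cells},\\0.4915\,\beta_q\,q/(q-1)&\text{on the other cells}.\end{cases}$$

Also $\beta<\beta_q\le\beta(q+1)/q$. For large $q$ we can therefore choose $w'$ strictly between these bounds and the stated probabilities. Whp $C_c\in\mathcal K(G_c,w'_c)$ for every cell, so $\xi(w',\beta_q)=0$ by Lemma 6. Theorem 2 gives exact recovery. Finally, $\alpha\le5.406\beta_q+0.492\beta<5.9\beta$. ∎

### 5.2 A limit for every design

Counting parameters only requires $\alpha\ge1-(1-\beta)^2$. Nuclear norm minimization always needs more.

**Theorem 4 (converse for all linear measurements).** *Replace the mask in (1) by any $m$ linear measurements chosen independently of $X_{sol}$, with $m/n^2\to\alpha$. If*

$$\alpha<1-(1-\beta)^3,$$

*then nuclear norm minimization fails whp. In particular, every pattern satisfies $\beta^*(W)\le1-(1-\iint W)^{1/3}$.*

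*Proof.* We may take the measurements to be deterministic and linearly independent. Let $\mathsf P$ project onto their span. By Lemma 1 it suffices to show that $\liminf\mathbb E\Delta_n>0$.

Suppose instead that $\mathbb E\Delta_n\to0$ along a subsequence. Fix $\beta'<\beta$ and work at rank $k\sim\beta'n$, where both parts of Lemma 2 apply. For $\nu\in(0,1)$ put $\mathsf R=\mathsf Q(\mathsf QP_{T^\perp}\mathsf Q+\nu^2)^{-1}\mathsf Q$. The ridge regression identity gives

$$\mathbb E\langle E,\mathsf RE\rangle=\mathbb E\min_{\Lambda\in T^\perp}\Big(\|\Lambda\|_F^2+\nu^{-2}\|\mathsf Q(E+\Lambda)\|_F^2\Big)\le n-k+o(n).$$

Let $z=u_kv_k^T$ be formed from the last columns of $U,V$, and put $r=\langle z,\mathsf Rz\rangle$. Changing the sign of a column of $U$ leaves $\mathsf R$ unchanged. The cross terms on the left therefore vanish, and the left side equals $k\,\mathbb Er$.

Define $T_-$ and $\mathsf R_-$ from the first $k-1$ columns. Then $P_{T_-^\perp}\succeq P_{T^\perp}+z\langle z,\cdot\rangle$. The Sherman–Morrison formula and Jensen's inequality give

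$$\mathbb E\langle z,\mathsf R_-z\rangle\le\mathbb E\frac r{1+r}\le1-\beta'+o(1).$$

Given the first $k-1$ columns, $z$ is isotropic in $T_-^\perp$. So the left side equals

$$(n-k+1)^{-2}\ \mathbb E\sum_\lambda\frac\lambda{\lambda+\nu^2},$$

where $\lambda$ runs over the $n^2-m$ eigenvalues of $\mathsf QP_{T_-^\perp}\mathsf Q$ on the range of $\mathsf Q$.

The operators $\mathsf QP_{T_-}\mathsf Q$ and $P_{T_-}\mathsf QP_{T_-}$ have the same nonzero spectrum. Hence exactly $\dim\mathcal N_\nu$ of the $\lambda$ are at most $\nu$, with $\mathcal N_\nu$ taken at rank $k-1$. Lemma 2(b) yields

$$\frac{1-\alpha-K\nu}{(1+\nu)(1-\beta')^2}\le1-\beta'.$$

Letting $\nu\to0$ and then $\beta'\to\beta$ contradicts the hypothesis. ∎

## 6 Conclusion

The rank that nuclear norm minimization can handle is determined by the limit of the treatment pattern, through formula (9). The formula also shows that structured missingness can help. For small $k/n$, the best nonadaptive design needs between about $3kn$ and $5.9kn$ observations, while uniform sampling needs about $6kn$.

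Several questions remain. The gain in Theorem 3 is small and is proved only for very small $\beta$, and the optimal constant is unknown. For general masks, success is proved with an operator norm cap and with vanishing error. Exact recovery is proved for random step patterns with positive probabilities and $\beta<1/2$. Dependent singular vectors, as in the worst case of [4], are not covered.

## Appendix A. Proof of Theorem 2

Let $\Omega$ be the observed set. By [7, Lemma 3.1], it suffices to show two things: $P_\Omega$ is injective on $T$, and some $Y$ supported on $\Omega$ has $P_TY=E$ and $\|P_{T^\perp}Y\|<1$.

Put $p=\min_c(w_c-w'_c)$. We can arrange that $\Omega\supset\Omega_0\cup\Omega_1$, where $\Omega_0$ is $w'$-random and $\Omega_1$ is an independent uniform sample with probability $p$. Fix $\beta<\beta_1<\beta_2<\min\{1/2,\beta^*(w')\}$, with corresponding ranks $k<k_1<k_2$. Steps 1–3 take place at rank $k_2$.

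**Step 1: small sets of unobserved entries cannot carry an element of $T$.** We claim that, for some $\delta,K_0>0$, whp

$$\|H\|_F\le K_0\big(\|P_{B^c}H\|_F+\|P_\Omega H\|_F\big)\tag{13}$$

for all $H\in T$ and all sets $B$ of at most $\delta^2n^2$ entries.

Every row and column average of $w'$ is at least $\beta_2$. Otherwise the matrices $AV^T$ or $UA^T$ vanishing on $\Omega_0$ would form a space of dimension $cn^2$, contradicting Lemma 2(b). So whp each row and column of $\Omega$ has at least $(\beta_2+p/2)n$ entries.

Fix $\lambda\in(\beta_2,1/2)$. For small $\delta$, the following hold whp for all index sets $I,J$ of size at most $\delta n$, and also with units and times exchanged.

- (i) Projection onto the column span of $U_{I^c}$ retains at most a fraction $\lambda$ of the squared norm of any $\delta n$-sparse vector.
- (ii) For each row $i$, with observed set $\Omega(i)$, the least singular value of $V_{\Omega(i)\setminus J}$ is at least $c$.

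Indeed, by (F1) and (F2), each single instance fails with probability $e^{-cn}$, where $c$ does not depend on small $\delta$. The index sets and a net of the sparse vectors number at most $e^{K\delta\log(1/\delta)n}$.

Given $B$, let $I,J$ be the rows and columns containing more than $\delta n$ of its entries. Each set has size at most $\delta n$. The restriction $H'$ of $H$ to $I^c\times J^c$ lies in the tangent space $T'$ of $(U_{I^c},V_{J^c})$. Applying (i) to each column and each row gives $\|P_{T'}P_B\|^2\le2\lambda<1$ on this submatrix. So $\|H'\|_F\le K\|P_{B^c}H\|_F$. By (ii), $H'$ extends to an element of $T$ of comparable norm. Subtracting this extension reduces (13) to the case $H'=0$.

In that case write $H=A_1V^T+UA_2^T$. Both $U_{I^c}$ and $V_{J^c}$ have full column rank. So, for some $S$, $A_1=US$ outside $I$ and $A_2=-VS^T$ outside $J$. Replacing $(A_1,A_2)$ by $(A_1-US,A_2+VS^T)$, we may assume that they are supported on $I$ and $J$. Then $H=A_1V^T$ on $I\times J^c$, and (ii) gives $c\|A_1\|_F\le\|P_\Omega H\|_F$. The same bound holds for $A_2$. This proves (13).

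**Step 2: $\|(P_TP_\Omega P_T|_T)^{-1}\|=O_P(1)$.** In this step distances are Frobenius distances. Call a matrix of norm one *spread* if more than $\delta^2n^2$ of its entries have magnitude at least $1/(4K_0n)$. Define $\gamma$ by $(2\gamma)^2=p\delta^2/(32K_0^2)$. By Chernoff's bound, a fixed spread matrix has $\|P_{\Omega_1}H\|_F\ge2\gamma$, except with probability $e^{-p\delta^2n^2/8}$.

Define $\mathcal N_\nu$ from $\Omega_0$. Let $\mathcal S$ be the set of spread matrices within $\gamma/4$ of $\mathcal N_\nu$. It is independent of $\Omega_1$ and contains a $\gamma$-net of size at most $(1+4/\gamma)^{\dim\mathcal N_\nu}$. For small $\nu$, Lemma 2(b) and a union bound show that $\|P_{\Omega_1}H\|_F\ge\gamma$ throughout $\mathcal S$, except with probability $K\sqrt\nu+o(1)$.

Now suppose $H\in T$ has norm one and $\|P_\Omega H\|_F\le\min\{1/(2K_0),\gamma\sqrt\nu/4\}$. Then $H$ is within $\gamma/4$ of $\mathcal N_\nu$. It is also spread, since otherwise (13) fails for the set $B$ of its large entries. So $H\in\mathcal S$, a contradiction. As $\nu$ is arbitrary, the claim follows.

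**Step 3: an approximate certificate in operator norm.** Fix $\epsilon>0$. Since $\xi(w',\beta_2)=0$, the proof of Lemma 4 gives a term $Y_0=P_{\Omega_0}t$ with $\limsup\mathbb E\operatorname{dist}(Y_0,\mathcal C)^2\le\epsilon^2$. Put $C=\Pi_{\mathcal C}Y_0$. By (5) and uniform polynomial approximation, there is a term $R$ with

$$\|C-Y_0-R\|\le\epsilon\ \text{ whp},\qquad\limsup\mathbb E|R|^2\le4\epsilon^2.$$

Given $\Omega_0$, domination bounds $\mathbb ER_{ij}^2$ and the variance of $(RR^T)_{ii}$ by a constant times the corresponding quantities for words without brackets. These are $O(1/n)$, by exchangeability and by the Gaussian Poincaré inequality respectively. Hypercontractivity for polynomials of fixed degree then shows that, whp, all $R_{ij}$ and all deviations of $(RR^T)_{ii}$ from their conditional means are at most $n^{-1/3}$ in magnitude.

The conditional mean of $(RR^T)_{ii}$ is a sum as in (4), with one face fixed at $i$. Changing one entry of the mask changes it by $O(1/n)$ if the entry is in row $i$, and by $O(1/n^2)$ otherwise. McDiarmid's inequality and exchangeability within groups give $\max_i(RR^T)_{ii}\le5q\epsilon^2$ whp. The same holds for columns.

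Put $Y=Y_0+p^{-1}P_{\Omega_1}R$. Given $R$, the matrix $p^{-1}P_{\Omega_1}R-R$ has independent centred entries. By [31, Corollary 3.12 and Remark 3.13], such a matrix whp has norm at most $K(\sigma+\sigma_*\sqrt{\log n})$. Here $\sigma^2$ bounds the row and column sums of the variances, and $\sigma_*$ bounds the entries. Hence $\|Y-C\|\le K\epsilon\sqrt{q/p}$ whp.

Letting $\epsilon\to0$ slowly, we obtain $Y$ supported on $\Omega$ and $C\in\mathcal C$ with $\|Y-C\|=o_P(1)$.

**Step 4: an exact equation at rank $k_1$.** Subscripts now indicate the rank. Let $O$ be an independent Haar element of $SO(k_2)$. Let $U_1,V_1$ be the first $k_1$ columns of $U_2O,V_2O$. They are independent Haar frames, and $\mathcal C_2\subset\mathcal C_1$. Let $\Pi$ project onto the remaining $d=k_2-k_1$ columns of $O$.

Write an element of $T_2$ as $U_2aV_2^T+a'V_2^T+U_2a''$, with $U_2^Ta'=0$ and $a''V_2=0$. The projection $P_{T_1^\perp}$ maps $(a,a',a'')$ to $(\Pi a\Pi,a'\Pi,\Pi a'')$. By orthogonal invariance, its average over $O$ multiplies $a'$, $a''$ and the scalar part of $a$ by $d/k_2$. It multiplies each of the antisymmetric and traceless symmetric parts of $a$ by a scalar $(d/k_2)^2+o(1)$.

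So there is $R'\in T_2$, not depending on $O$, with

$$\mathbb E_OP_{T_1^\perp}R'=P_{T_2}(Y-C),\qquad\|R'\|\le K\|Y-C\|.$$

The matrix $N=P_{T_2}(Y-C)-P_{T_1^\perp}R'$ lies in $T_2$. As a function of $O$ it has mean zero and is $K\|Y-C\|$-Lipschitz in the Frobenius norm.

Let $\mathsf L=P_\Omega(P_{T_2}P_\Omega P_{T_2}|_{T_2})^{-1}$. This operator does not depend on $O$, and $\|\mathsf L\|=O_P(1)$ by Step 2. Apply (F1) to $x^T(\mathsf LN)y$, for $x,y$ in a $1/4$-net of the unit sphere. This gives $\|\mathsf LN\|\le K\|\mathsf L\|\,\|Y-C\|$ whp, so $\|\mathsf LN\|=o_P(1)$.

The matrix $Y_1=Y-\mathsf LN$ is supported on $\Omega$ and satisfies

$$P_{T_1}Y_1=P_{T_1}(Y-N)=P_{T_1}C=E_1,\qquad\|P_{T_1^\perp}Y_1\|\le1+o_P(1).$$

**Step 5: a strict inequality at rank $k$.** Let $U,V$ be the first $k$ columns of $U_1,V_1$. Put $\theta=(n-k_1)/(n-k)$ and choose $\epsilon>0$ with $\lim\theta+3\epsilon<1$. Let $\mathcal E$ be the event that $Y_1$ exists and $\|P_{T_1^\perp}Y_1\|\le1+\epsilon$. Whp $\mathbb P(\mathcal E\mid U,V,\Omega)\ge1-\epsilon$.

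Define $C_1\in\mathcal C_1$ to be $E_1+(1+\epsilon)^{-1}P_{T_1^\perp}Y_1$ on $\mathcal E$, and $E_1$ otherwise. The matrix

$$\bar Y=\mathbb E[Y_1\mid U,V,\Omega,\mathcal E]$$

is supported on $\Omega$ and has $P_T\bar Y=E$. It lies within $3\epsilon$ of $\mathbb E[C_1\mid U,V,\Omega]$ in operator norm. Lemma 2(a) gives $\|P_{T^\perp}\bar Y\|\le\theta+3\epsilon<1$. Injectivity on $T\subset T_2$ follows from Step 2. ∎
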